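# Undercover Boolean Matrix Factorization with OptiBlock Can Take Quadratically Many Rounds, Even at Rank Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-undercover of an $m\times n$ Boolean matrix is a union of $k$ all-ones submatrices, called blocks. The OptiBlock algorithm of Avellaneda and Villemaire re-optimizes each block in turn with a MaxSAT solver, and its termination proof allows up to $mn+1$ rounds. We show that this bound is attained up to a constant factor for every fixed $k\ge2$, whenever $m$ and $n$ are polynomially related. Our matrices have no missing entries, and the result holds for both initializations of the algorithm, however ties are broken. We also prove that, for fixed $k\ge2$ and lexicographic tie-breaking, deciding whether OptiBlock reaches a given reconstruction error is $\mathrm{P^{NP}}$-complete. The same question for an optimal undercover lies in NP.

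## 1 Introduction

In undercover Boolean Matrix Factorization (BMF), one is given a Boolean matrix $X$ and an integer $k$. The goal is a Boolean product $A\circ B$ of inner dimension $k$ that reproduces as many 1's of $X$ as possible and turns no 0 into a 1. This one-sided requirement is natural in role mining (Vaidya, Atluri, and Guo 2007), where a false 1 grants a permission.

Several algorithms build such a factorization greedily, one block at a time (Geerts, Goethals, and Mielikäinen 2004; Belohlavek and Trnecka 2015). Avellaneda and Villemaire (2022) gave two methods based on MaxSAT. The first finds an optimal $k$-undercover with one solver call. The second, "OptiBlock", is meant for larger instances. In each round it re-optimizes every block exactly while the others stay fixed, until the solution is *block-optimal*. Its variant "OptiBlock\*" starts from a heuristic solution.

Every round but the last covers a new entry, so there are at most $mn+1$ rounds. This bound looks very pessimistic, since each step takes the best of exponentially many moves and the first round of OptiBlock already gives a $(1-1/e)$-approximation. Miettinen and Neumann (2020) report that iterative BMF methods usually converge within a few rounds. We know of no earlier nontrivial bound on the number of rounds of OptiBlock.

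The closest results concern other local search methods. With binary-encoded weights, local search can take exponentially many steps, for instance in quadratic binary optimization (Papp 2007). Its output can also be PSPACE-complete to compute (Papadimitriou, Schäffer, and Yannakakis 1990; Roughgarden and Wang 2016). In a Boolean matrix, however, weights must be paid for with rows and columns. Nearer in spirit is the almost quadratic lower bound for unweighted synchronous majority dynamics of Frischknecht, Keller, and Wattenhofer (2013).

We prove two results, both for every fixed $k\ge2$ and for both variants.

- If $n\le m\le n^{D}$ for a fixed $D$, the worst-case number of rounds is $\Theta(mn)$ (Theorem 1). Thus no better analysis can improve the order of the termination bound.
- Predicting the final error is $\mathrm{P^{NP}}$-hard under any tie-breaking (Theorem 2). Unless $\mathrm{P^{NP}}=\mathrm{P^{NP[\log]}}$, no polynomial-time implementation can therefore reproduce an output of OptiBlock with a constant number of unweighted MaxSAT calls, although one call suffices to find an optimum.

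Section 2 fixes the terminology and reduces both questions to $k=2$. Section 3 constructs the slow instances, and Section 4 studies the output of the algorithm.

## 2 Definitions

All input matrices are complete, that is, their entries are 0 or 1. A *line* is a row or a column. We write $x_+=\max(x,0)$. Constants hidden by $O(\cdot)$ in the constructions are absolute.

**Definition 1.** *A* block *of $X$ is a set $R=I\times J$ of positions at which $X$ equals 1. A* $k$-undercover *is a list of $k$ blocks. Its* error *is the number of 1's outside their union.*

The blocks are the rank-one products $A_{:,p}\circ B_{p,:}$ of the factorization.

**Definition 2.** *The* gain *of a block $R$ against a set $Z$ of positions is $|R\setminus Z|$. A* best response *to $Z$ is a block of maximum gain.*

In these terms, the algorithm of Avellaneda and Villemaire (2022) reads as follows.

> **Algorithm 1: OptiBlock**
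>
> Start with empty blocks $R_1,\dots,R_k$.
>
> Repeat the following *round* until a round changes nothing. For $p=1,\dots,k$, compute a best response to $\bigcup_{\ell\ne p}R_\ell$ with one MaxSAT call. Replace $R_p$ by it if its gain is strictly larger than that of $R_p$.

OptiBlock\* differs only in its initial blocks, which it chooses one after another. It picks an entry $(i,j)$ maximizing the product of the numbers of uncovered 1's in row $i$ and in column $j$. It then takes a best block among the rows with an uncovered 1 in column $j$ and the columns with an uncovered 1 in row $i$.

A *run* is an execution with any choice among ties. The next proposition lets us concentrate on two initially empty blocks.

**Proposition 1.** *Let $Y$ be an $m\times n$ matrix containing a 0, let $k\ge2$, and let $1\le T\le\infty$. Suppose that in every run of OptiBlock on $Y$ with two blocks, all best responses of the first $T$ rounds have gain greater than $g=\max(m,n)+1$.*

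*Let $X$ be the block-diagonal matrix whose components are $Y$, $k-2$ all-ones $m\times n$ matrices, and $k$* crosses. *A cross is an $(m+1)\times(n+1)$ matrix with 1's exactly in its first row and first column.*

*Then, during the first $T$ rounds of any run of OptiBlock or OptiBlock\* on $X$ with $k$ blocks, the first $k-2$ blocks become and remain the all-ones components, and the last two follow a run on $Y$.*

*Proof.* Every nonempty block lies in one component, and a block in a cross has at most $g$ entries.

At each step of the initialization of OptiBlock\*, some cross is untouched, so the selected product is at least $(m+1)(n+1)$. No row has more than $n+1$ ones. The selected column therefore has at least $m+1$ ones and lies in a cross. Hence, in both variants, every initial block is empty or lies in a cross.

An all-ones component has $mn>g$ entries and is larger than every block of $Y$. The first $k-2$ updates thus select these components, and no later update improves on them. For the last two blocks, the all-ones components offer gain 0 and the crosses offer at most $g$. Their best responses are therefore exactly those in $Y$. □

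The matrix $X$ has at most $3km$ rows and $3kn$ columns.

## 3 Number of Rounds

We build a matrix on which the two blocks operate a counter. One block, the *leader*, increments the value held by the other. The other block, the *follower*, then copies the new value.

There must be $\Omega(mn)$ values, so no value can have a line of its own. Instead, each digit is stored in unary. The low digits determine which rows the two blocks share, and the top digit determines which columns they share.

### 3.1 Counters and States

Fix integers $d\ge1$ and $L\ge2$, and radices $L_1,\dots,L_d\in[2,L]$ with $L_d=L$. Put $W_j=L_1\cdots L_{j-1}$ and $w=W_d$.

**Definition 3.** *A* counter *is an integer vector $c=(v_1,\dots,v_d,u)$ with $0\le v_j<L_j$ and $0\le u<L$. Its* value *is $\sum_jW_jv_j+wLu\in[0,wL^2-1]$. Its* type *is the least $j$ with $v_j<L_j-1$, or $d+1$ if there is none.*

The successor of a counter of type $t$ is $c^+=c+e^t$. Here $e^t$ has coordinate $1-L_j$ at each $j<t$, coordinate 1 at $t$, and 0 elsewhere. The successor of the last counter is a vector with $u=L$. Note that

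$$\sum_{j\le d}W_je^t_j=\begin{cases}1&\text{if }t\le d,\\ 1-wL&\text{if }t=d+1.\end{cases}\tag{1}$$

Let $q\ge\max(d+1,q_0)$ be an integer, where $q_0\ge2$ is a sufficiently large absolute integer constant. Set

$$H=q^3,\qquad \gamma=q^5,\qquad P=q^5L,\qquad N=q^7L,\qquad E=7wN/H.$$

Set also $\tau_t=2$ for $t\le d$, and $\tau_{d+1}=4wN/H$.

We use two *leader regions* $\mathcal L_s$ and $2(d+1)$ *follower regions* $\mathcal F_{s,t}$, where $s\in\{0,1\}$ and $1\le t\le d+1$. These form the two *sides* of the construction.

**Definition 4.** *A* state *consists of a region, a counter $c$ and an integer $z\in[-qL,qL]$. In the region $\mathcal F_{s,t}$, the counter must have type $t$.*

The states of a region form a box, that is, a product of integer intervals. Each state has a *size* $S$ and an *imbalance* $\delta$:

| | $S$ | $\delta$ |
|---|---|---|
| leader | $N+3u$ | $z+\sum_jv_j-u$ |
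| follower | $N+4L-u$ | $z-\sum_jv_j+u$ |

For each counter of a region, exactly one $z$ gives $\delta=0$. We will represent a state by a block with $a$ rows and $b$ columns, where

$$a=w(S+\gamma\delta),\qquad b=S-\gamma\delta,\qquad ab=w(S^2-\gamma^2\delta^2).\tag{2}$$

Since $|\delta|\le2qL$, both $a/w$ and $b$ lie in $[N/2,2N]$.

### 3.2 Matrix Encoding

Each line belongs to one or more regions and has a *condition* in each of them. A condition is either "true" or a single inequality, with an integer $i$, of one of the following forms:

| | rows | columns |
|---|---|---|
| leader | $v_j\ge i$, $\ u\le i$, $\ z\ge i$ | $v_j\le i$, $\ u\ge i$, $\ z\le i$ |
| follower | $v_j\le i$, $\ u\ge i$, $\ z\ge i$ | $v_j\ge i$, $\ u\le i$, $\ z\le i$ |

Row conditions point in the directions in which $a$ increases, and column conditions in those in which $b$ increases. A line is *active* in a state if it belongs to the region of that state and its condition holds.

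**Shared lines.** For each side, we create $wP$ rows and $P$ columns that belong to all regions of that side, with condition "true".

Next consider a pair $(\mathcal L_s,\mathcal F_{s',t})$. Its *offset* $e$ and *toll* $\tau$ are

$$(e,\tau)=\begin{cases}(0,0)&\text{if }s=s',\\ (e^t,\tau_t)&\text{if }s\ne s'.\end{cases}$$

We create the following lines, which belong to these two regions only. Primes mark the follower's variables.

| lines | leader condition | follower condition | for each |
|---|---|---|---|
| $E+\tau$ rows | true | true | |
| $3w$ rows | $z\ge i$ | true | $-qL<i\le qL$ |
| $3w$ rows | true | $z'\ge i$ | $-qL<i\le qL$ |
| $3w-3W_j$ rows | $v_j\ge i$ | true | $j\le d$, $\ 1\le i\le L$ |
| $3w-W_j$ rows | true | $v'_j\le i-1$ | $j\le d$, $\ 1\le i\le L$ |
| $4W_j$ rows | $v_j\ge i$ | $v'_j\le i-1-e_j$ | $j\le d$, $\ -L\le i\le L$ |
| $H$ columns | true | true | |
| $H$ columns | $u\ge i$ | $u'\le i-1-e_{d+1}$ | $1\le i\le L$ |

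There are at most $4q$ pairs. In total there are thus $O(wN/q^2)$ shared rows and $O(N/q^2)$ shared columns. Observe that no shared row tests $u$, whereas shared columns test only $u$.

**Private lines.** We complete each region with lines that belong to it alone, so that (2) holds.

The function $a$ is affine, and its slope in each variable has absolute value at least $w(\gamma-3)$. A region is in at most $2q$ pairs, so any given inequality is the condition of at most $14qw\le w(\gamma-3)$ of its shared rows. For each variable and each two consecutive values in its range, take the row condition that separates these values. Add private rows with this condition until the number of rows having it equals the absolute slope of $a$.

The difference between $a$ and the number of active rows is now constant on the region. At the corner minimizing $a$, no private row is active. The difference is therefore at least $wN/2-O(wN/q^2)>0$. Add that many private rows with condition "true".

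We treat the columns in the same way, using $b$. Its absolute slopes are at least $\gamma$, and at most $2qH\le\gamma$ shared columns of a region have any given inequality as their condition.

**Definition 5.** *For a state $\sigma$, let $R(\sigma)$ be the product of its active rows and its active columns. The matrix $Y$ has a 1 exactly at the positions in $\bigcup_\sigma R(\sigma)$.*

Each $R(\sigma)$ has the dimensions (2), and includes a private row and a private column. All private rows of a region are active at the corner maximizing $a$, so there are at most $2wN$ of them. Likewise, a region has at most $2N$ private columns. Hence $Y$ has $O(qwN)=O(q^8wL)$ rows and $O(qN)=O(q^8L)$ columns.

### 3.3 Large Blocks

The solver may choose any block of $Y$, so we must check that the union has created no large unintended one.

**Proposition 2.** *Every block of $Y$ with at least $wN^2/2$ entries is contained in some $R(\sigma)$.*

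*Proof.* A block with no private row has $O(wN/q^2)\cdot O(qN)=O(wN^2/q)$ entries, and so does a block with no private column. Our block therefore has both a private row and a private column. They meet in a 1, so they belong to the same region $\rho$.

Every line of the block meets one of these two lines in a 1, and is thus active in some state of $\rho$. The states of $\rho$ in which it is active form a nonempty box. Any two of these boxes intersect:

- Two rows are both active at the corner maximizing $a$, and two columns at the corner maximizing $b$.
- If a row or a column is private, the 1 at which they meet comes from a state of $\rho$.
- A shared row and a shared column never test the same variable.

Pairwise intersecting boxes have a common point, as one sees coordinate by coordinate. This point is the required state. □

### 3.4 Best Responses

Let $\sigma=(\mathcal L_s,c,z)$ and $\sigma'=(\mathcal F_{s',t},c',z')$, and let $e$ and $\tau$ be the offset and toll of this pair of regions. By the table of shared lines, $R(\sigma)$ and $R(\sigma')$ have

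$$h=H+H\,(u-u'-e_{d+1})_+$$

columns in common. Their number of common rows is

$$f=E+\tau+3w(z+z'+2qL)+\sum_j\Big[(3w-3W_j)v_j+(3w-W_j)(L-v'_j)+4W_j(v_j-v'_j-e_j)_+\Big].$$

In particular $E\le f\le E+\tau+O(wqL)$, which gives

$$7wN\le Hf\le12wN.\tag{3}$$

Substituting $z=\delta-\sum_jv_j+u$ and $z'=\delta'+\sum_jv'_j-u'$ yields

$$f=f_0+\tau+3w(\delta+\delta'+u-u')+\sum_jW_j\Big[v'_j-3v_j+4(v_j-v'_j-e_j)_+\Big],\tag{4}$$

where $f_0$ is the same for all pairs of states. Define

$$\begin{aligned}
\lambda(c)&=w(N+3u)^2-3wHu+3H\textstyle\sum_jW_jv_j,\\
\mu(c)&=-w(N+4L-u)^2-3wHu+H\textstyle\sum_jW_jv_j,\\
\pi(x)&=4H\textstyle\sum_{j\le d}W_j(x_j)_++7wN(x_{d+1})_+,\\
\beta(\delta)&=w(\gamma^2\delta^2+3H\delta).
\end{aligned}$$

The two blocks cover $ab+a'b'-Hf-Hf\,(u-u'-e_{d+1})_+$ entries. We apply (2) to the first two terms, (4) to the third and (3) to the last. This gives

$$|R(\sigma)\cup R(\sigma')|\le\lambda(c)-\mu(c')-H\tau-\pi(c-c'-e)-\beta(\delta)-\beta(\delta')-Hf_0,\tag{5}$$

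with equality when $c=c'+e$.

Three facts about these functions drive the counter. First, $\beta(0)=0$ and $\beta(\delta)>0$ for every other integer $\delta$, because $\gamma^2>3H$.

Second, increasing $v_j$ by one increases $\lambda$ by $3HW_j$ and $\mu$ by $HW_j$. Increasing $u$ by one within $[0,L]$ increases $\lambda$ by $(6+O(1/q))wN$ and $\mu$ by $(2+O(1/q))wN$. Each increment is positive and smaller than the corresponding coefficient of $\pi$. So, for distinct integer vectors $x,y$ whose last coordinates lie in $[0,L]$,

$$\lambda(x)-\lambda(y)<\pi(x-y)\qquad\text{and}\qquad\mu(x)-\mu(y)<\pi(x-y).\tag{6}$$

Third, every counter $c$ of type $t$ satisfies

$$\mu(c^+)-\mu(c)<H\tau_t<\lambda(c^+)-\lambda(c).\tag{7}$$

Indeed, by (1), the three quantities are $H$, $2H$ and $3H$ when $t\le d$. When $t=d+1$, they are $(2+O(1/q))wN$, $4wN$ and $(6+O(1/q))wN$, since $HwL=wN/q^4$.

Let $\mathrm{Lead}(s,c)$ and $\mathrm{Foll}(s,c)$ be the blocks of the leader state and the follower state with bit $s$, counter $c$ and imbalance 0.

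**Proposition 3.** *The following hold in $Y$.*

1. *The largest blocks are the blocks $\mathrm{Foll}(s,c)$ with $u=0$.*
2. *If $c$ is not the last counter, the unique best response to $\mathrm{Foll}(s,c)$ is $\mathrm{Lead}(1-s,c^+)$.*
3. *The unique best response to $\mathrm{Lead}(s,c)$ is $\mathrm{Foll}(s,c)$.*

*All these sizes and gains are at least $wN^2/2$.*

*Proof.* Part 1 follows from (2) and Proposition 2.

In parts 2 and 3, the proposed response has at least $wN^2$ entries and shares exactly $H$ columns with the fixed block. By (3), its gain is at least $wN^2-12wN\ge wN^2/2$. By Proposition 2, any best response $R$ is thus contained in some $R(\sigma)$, which is itself a best response.

If $\sigma$ were on the side of the fixed block, the two blocks would share at least $wP^2$ entries. The gain would then be at most

$$w(N+4L)^2-wP^2=wN^2-wL^2(q^{10}-8q^7-16)<wN^2-12wN.$$

So $\sigma$ is on the other side. Maximizing the gain amounts to maximizing the union, and the proposed response attains equality in (5). To identify $\sigma$, it suffices to show that the proposed state uniquely maximizes the right-hand side of (5). A maximizer has imbalance 0, so we compare bits and counters only.

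For part 2, let $x$ be the leader's counter.

- With bit $s$, the variable part of (5) is $\lambda(x)-\pi(x-c)$. By (6), this is at most $\lambda(c)$.
- With bit $1-s$, it is $\lambda(x)-H\tau_t-\pi(x-c^+)$, where $t$ is the type of $c$. By (6), this is uniquely maximized at $x=c^+$. By (7), the maximum exceeds $\lambda(c)$.

For part 3, let $x$ be the follower's counter and $t$ its type.

- With bit $s$, the variable part of (5) is $-\mu(x)-\pi(c-x)$. By (6), this is uniquely maximized at $x=c$, with value $-\mu(c)$.
- With bit $1-s$, inequalities (7) and (6) give

$$-\mu(x)-H\tau_t-\pi(c-x^+)<-\mu(x^+)-\pi(c-x^+)\le-\mu(c).$$

Hence $R(\sigma)$ is the proposed response. Finally, $R$ has the same gain as $R(\sigma)$, so it contains every entry of $R(\sigma)$ outside the fixed block. These entries include a whole row and a whole column of $R(\sigma)$, namely private ones. Thus $R=R(\sigma)$. □

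**Example 1.** *Let $d=1$ and $L=3$, so that counters are pairs $(v_1,u)$. One run selects, in order, the blocks*

$$\mathrm{Foll}(0,(1,0)),\ \mathrm{Lead}(1,(2,0)),\ \mathrm{Foll}(1,(2,0)),\ \mathrm{Lead}(0,(0,1)),\ \mathrm{Foll}(0,(0,1)),\ \dots$$

*The leader pays a toll in order to advance, and the follower catches up in order to remove the toll.*

### 3.5 Lower Bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k\ge2$, $m\ge n\ge2$ and $D=\lceil\log m/\log n\rceil$, and suppose that $n\ge Ck^2D^{16}$. Then there is a complete $m\times n$ matrix on which every run of OptiBlock or OptiBlock\* with $k$ blocks takes at least*

$$\frac{mn}{Ck^2D^{16}}$$

*rounds. In particular, for fixed $k\ge2$ and bounded $D$, the worst-case number of rounds is $\Theta(mn)$.*

*Proof.* Consider a run on $Y$ with two initially empty blocks. By Proposition 3, the first update selects a follower whose counter has some value $i_0<wL$. Round $r$ then ends with a leader of value $i_0+r$, as long as $i_0+r<wL^2$. Each of these updates is a strict improvement, since the unique best response differs from the block it replaces. The run therefore has at least $wL^2-wL\ge wL^2/2$ rounds.

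The gains in these rounds are at least $wN^2/2$, while both dimensions of $Y$ are $O(qwN)$. Proposition 1 thus applies. For $q=q_0D$ and $d+1\le q$, it gives a matrix with at most $KwL$ rows and $KL$ columns, where $K=C_1kD^8$ and $C_1\ge1$ is absolute.

Put $C=16C_1^2$, so that $n\ge16K^2$. Let $L$ and $w$ be the largest powers of two not exceeding $n/K$ and $m/n$, respectively. Then $L>n/(2K)\ge2\sqrt n$ and $w\le n^{D-1}\le L^{2D-2}$. We can therefore write $w=L_1\cdots L_{d-1}$ with powers of two $L_j\in[2,L]$ and $d-1\le2D-2$. This gives $d+1\le q$, as required.

The matrix has at most $m$ rows and $n$ columns, and we pad it with zeros. The number of rounds is at least

$$\frac{wL^2}{2}\ge\frac12\cdot\frac{m}{2n}\cdot\frac{n^2}{4K^2}=\frac{mn}{Ck^2D^{16}}.\qquad\square$$

Since every round but the last reduces the error, these runs also cannot be cut short for free. For fixed $k$ and bounded $D$, stopping after $o(mn)$ rounds leaves $\Omega(mn)$ more errors than running to the end.

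## 4 Output of OptiBlock

Theorem 1 leaves open whether a cleverer implementation could reach the same output with far fewer calls. We show that two blocks can simulate a sequence of dependent NP computations.

### 4.1 Encoding a Quadratic Function

A *term* is a conjunction of literals, possibly empty. We use the standard posiform representation (Boros and Hammer 2002). Every integer polynomial of degree at most two in Boolean variables is a constant plus a sum of terms with at most two literals each. This follows from $-x=\bar x-1$ and $-xx'=\bar x+x\bar x'-1$. For a polynomial $Q$, at most $2\|Q\|$ terms are needed, counted with repetition, where $\|Q\|$ is the sum of the absolute values of its coefficients.

**Proposition 4.** *Let $Q(x,y)$ be an integer polynomial of degree at most two in $x,y\in\{0,1\}^r$, with $r\ge3$, and let $x^0\in\{0,1\}^r$. There are an integer $K$ and a matrix $Y$ with blocks $R_x$ and $R'_y$ such that:*

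1. *$|R_x\cup R'_y|=K+(r+1)Q(x,y)$ for all $x,y$;*
2. *$R_{x^0}$ is the unique largest block;*
3. *every best response to a block $R_x$ is some $R'_y$, and conversely;*
4. *$Y$ satisfies the hypothesis of Proposition 1 with $T=\infty$.*

*The matrix has $4r+1$ columns and $\mathrm{poly}(r,\|Q\|)$ rows, of which $O(r^2)$ are distinct. The distinct rows, their multiplicities in binary, and $K$ are computable in polynomial time.*

*Proof.* There is one column for each of the $4r$ literals, and one all-ones column $*$. Each row has an $x$-part and a $y$-part. A part is either *off*, meaning all zeros, or encodes a term, in which case its zeros are exactly the negations of the literals of the term.

The columns of $R_x$ are $*$ and the $r$ literals true under $x$. Its rows are those whose $x$-part encodes a term satisfied by $x$. We define $R'_y$ symmetrically. These two blocks share only the column $*$.

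*Light rows.* Let $p(x)$ be minus the Hamming distance from $x$ to $x^0$. Write $(r+1)(p(x)-Q(x,y))$ as a constant plus a sum of terms. For each term, create a row whose two parts encode its $x$-literals and its $y$-literals. Then

$$|R_x\cap R'_y|=(r+1)\big(p(x)-Q(x,y)\big)+\text{constant}.$$

The number of these rows in $R_x$ is a polynomial of degree at most two in $x$, and similarly for $R'_y$. Using posiforms again, add rows with one part off so that $R_x$ has $A+p(x)$ light rows and $R'_y$ has $A-1$, for some constant $A$. Empty terms let us use the same $A$ on both sides. Let $\Lambda$ be the total number of positions in light rows.

*Heavy rows.* Put $\alpha=4r^3$. The *$x$-gadget* consists of rows whose $y$-part is off. It has $\alpha$ rows for the empty term, $\alpha$ rows for each single literal, and one row for each term with two literals on distinct variables. The $y$-gadget is symmetric. We add $M=\Lambda+2$ copies of each gadget.

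Let $J$ consist of $*$ and some $x$-literals. Suppose that it omits $t$ of the $2r$ literals, and that exactly $\kappa$ variables have both literals omitted. One $x$-gadget has $\alpha(1+t)+\binom t2-\kappa$ rows that are all ones on $J$. It therefore contributes

$$\alpha\big((r+1)^2-(t-r)^2\big)+(2r+1-t)\Big(\tbinom t2-\kappa\Big)$$

entries to the largest block with columns $J$. The second summand lies in $[0,\alpha)$. The maximum $G\ge\alpha(r+1)^2$ is thus attained exactly when $t=r$ and $\kappa=0$, that is, on the column sets of the blocks $R_x$. Consequently

$$|R_x|=MG+(r+1)(A+p(x)),\qquad|R'_y|=MG+(r+1)(A-1),$$

which proves part 1.

Every inclusion-maximal block includes the column $*$. If it includes literals of both $x$ and $y$, it has no heavy row. If it includes no literal, it is the column $*$ itself. One copy of each gadget has in total

$$2\alpha(2r+1)+4r(r-1)<\alpha(4r+3)\le G$$

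rows. It follows that every maximal block other than the $R_x$ and $R'_y$ has at most $M(G-1)+\Lambda=MG-2$ entries. This proves part 2. It also shows that $Y$ has at most $MG-2$ rows, and $Y$ has fewer columns than rows.

Against $R_x$, every $R'_y$ has gain at least $MG$. Every $R_{\tilde x}$ shares at least $M$ heavy entries with $R_x$ in the column $*$, so its gain is at most $MG-2$. A best response is therefore contained in some $R'_y$ and contains $R'_y\setminus R_x$. This set meets every row and every column of $R'_y$, so the response equals $R'_y$. The converse is symmetric, which proves part 3. All gains are at least $MG$, which proves part 4. □

On this matrix, OptiBlock starts from $x^0$ and maximizes $Q$ alternately in $y$ and in $x$.

### 4.2 Simulating Steepest Ascent

Consider a graph on binary strings of a fixed length in which adjacent strings have different first bits. Let $\varphi$ map the strings to integers in $[0,2^B)$, with different values on adjacent strings. Suppose that adjacency and $\varphi$ are given by circuits. *Steepest ascent* repeatedly moves to a neighbor of maximum $\varphi$, as long as this increases $\varphi$.

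**Proposition 5.** *Given these circuits and an initial edge, one can compute $Q$ and $x^0$ in polynomial time so that the following holds. Every run of OptiBlock with two blocks on the matrix of Proposition 4 performs a steepest ascent from the better end of the initial edge, with at most one move per round. If the ascent ends at $c$, the final value of $Q$ is $2\varphi(c)+\varphi(c')$ for some neighbor $c'$ of $c$.*

*Moreover, $r$ is linear and $\|Q\|/2^B$ is polynomial in the size of the circuits, counting inputs and outputs.*

*Proof.* The variables $x$ hold two strings $c^0,c^1$ and the wires of circuits computing their adjacency, $\varphi(c^0)$ and $\varphi(c^1)$. The variables $y$ hold a string $c$ and the wires of circuits computing $\varphi(c)$ and the indicators $y_{s,i,\eta}=[c_1=s\text{ and }c_i=\eta]$, for $s,\eta\in\{0,1\}$. We pad $x$ and $y$ to the same length. Let $\Pi$ be the sum of the following nonnegative integer penalties:

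- $gg'-2go-2g'o+3o$ for each gate $o=g\wedge g'$ (Rosenberg 1975), and $(g+o-1)^2$ for each gate $o=\neg g$;
- linear penalties forcing $c^0_1=0$, $c^1_1=1$, the adjacency output to 1, and the padding to 0;
- $\sum_{s,i,\eta}y_{s,i,\eta}\,[c^s_i\ne\eta]$.

Then $\Pi$ has degree two. It vanishes exactly when $x$ encodes an edge and $y$ encodes one of its ends. Reading the values of $\varphi$ from the output wires, set

$$Q=\varphi(c^0)+\varphi(c^1)+\varphi(c)-3\cdot2^B\,\Pi,$$

and let $x^0$ encode the initial edge.

We have $Q\ge0$ exactly when $\Pi=0$. The best response to an edge is therefore its better end. A best response to that vertex is an edge leading to a neighbor of maximum $\varphi$. The run stops only when the current vertex has no better neighbor. □

For instance, take the path $0,1,\dots,2^B-1$, written with the least significant bit first, with $\varphi(i)=i$ and initial edge $\{0,1\}$. We obtain matrices with $n$ columns and $O(n^2)$ distinct rows on which OptiBlock takes $2^{\Omega(n)}$ rounds for $k=2$.

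### 4.3 Complexity of the Output

The *prediction problem* asks, given $X$ and an integer $\theta$, whether the algorithm ends with error at most $\theta$. The corresponding question for an optimal $k$-undercover is in NP.

*Lexicographic tie-breaking* selects the first optimal column set, together with all admissible rows. In the initialization of OptiBlock\*, it selects the first maximizing entry.

We use the following theorem of Krentel (1988): it is $\mathrm{P^{NP}}$-complete, under polynomial-time many-one reductions, to decide whether a Boolean formula has a model and its lexicographically greatest model sets the last variable to 1.

**Theorem 2.** *Fix $k\ge2$. For OptiBlock and for OptiBlock\* with lexicographic tie-breaking, the prediction problem is $\mathrm{P^{NP}}$-complete. It is PSPACE-complete if rows are given with multiplicities written in binary. On the instances produced by both reductions, all runs give the same answer, so hardness holds under any tie-breaking.*

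*Proof.* For an explicit matrix there are polynomially many calls. Each is answered by binary search and prefix search with an NP oracle. With multiplicities, equal rows are always treated alike, and each call is answered in polynomial space by enumerating the column sets. This proves both membership claims.

For $\mathrm{P^{NP}}$-hardness, take an instance $\Phi$ of Krentel's problem. Allow the all-zero assignment as an extra model, and prepend a variable that is forced to 0. This does not change the answer. Let $\xi^*\in\{0,1\}^\ell$ be the greatest model of the resulting formula.

Consider the pairs $(t,\xi)$, where $0\le t\le\ell$ and $\xi$ is a model. Join $(t,\xi)$ to $(t+1,\xi')$ when $\xi$ and $\xi'$ agree on their first $t$ bits. Encode each pair with the parity of $t$ first, and leave all other strings isolated. Set $\varphi(t,\xi)=2t+\xi_t$, with $\xi_0=0$. The initial edge joins $(0,\mathbf 0)$ to $(1,\mathbf 0)$.

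Each move of a steepest ascent increases $t$ and makes the next bit as large as possible. By induction, the vertex reached at level $t$ agrees with $\xi^*$ on its first $t$ bits. The ascent thus ends at $(\ell,\xi^*)$. By Proposition 5, the final value of $Q$ is

$$6\ell-2+2\xi^*_\ell+\eta\qquad\text{for some }\eta\in\{0,1\}.$$

This is at least $6\ell$ exactly when $\xi^*_\ell=1$. Since we can take $2^B=O(\ell)$, the matrix has polynomial size. Propositions 4 and 1 turn the threshold on $Q$ into a threshold on the error, for $k$ blocks and either variant.

For PSPACE-hardness, take a deterministic polynomial-space machine that halts within $\ell$ steps, where $\ell$ has polynomially many bits. Let halting configurations be their own successors. For $t<\ell$, join $(t,\xi)$ to $(t+1,\xi')$ when the configuration $\xi'$ follows $\xi$. Set $\varphi(t,\xi)=2t+[\xi\text{ accepts}]$, and start with the edge leaving the initial configuration at time 0. As above, the final value of $Q$ is at least $6\ell$ exactly when the machine accepts. The matrix, including the components added by Proposition 1, has polynomially many distinct rows, and their multiplicities have polynomially many bits. □

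Recall that $\mathrm{P^{NP[\log]}}$ is the class of problems solvable in polynomial time with logarithmically many NP queries.

**Corollary 1.** *Fix $k\ge2$ and either variant. Suppose that a polynomial-time algorithm makes $O(1)$ calls to an unweighted MaxSAT solver, or $O(\log(mn))$ calls to a SAT solver. Suppose that it always returns the output of some run, whichever valid solutions the solver supplies. Then $\mathrm{P^{NP}}=\mathrm{P^{NP[\log]}}$.*

*Proof.* Binary search replaces an unweighted MaxSAT call by logarithmically many SAT calls. By the reduction of Theorem 2, Krentel's problem can then be decided with logarithmically many SAT calls that return models.

We remove the models by the standard argument for witness oracles (Buss, Krajíček, and Takeuti 1993). Call a computation *plausible* if it respects the time and query bounds and every positive answer comes with a true model. Record its yes/no answers as a binary string, padded with zeros.

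A plausible computation with the lexicographically greatest string has no false negative answer. Otherwise, correcting the first one and continuing truthfully would give a greater string. This string can be found bit by bit with logarithmically many NP queries. One more query asks whether a plausible computation with this string accepts. □

The corollary concerns the particular solutions that OptiBlock reaches. Some block-optimal undercover can always be found with one MaxSAT call, since an optimal undercover is block-optimal.

## 5 Conclusion

For fixed $k\ge2$ and polynomially related dimensions, the termination proof of OptiBlock gives the exact order of its worst-case number of rounds. Neither the initialization of OptiBlock\* nor any tie-breaking rule avoids this. Moreover, unless $\mathrm{NP}=\mathrm{coNP}$, predicting the error of this heuristic lies outside NP, although the decision version of the exact problem lies in NP.

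Our constants are large, and the constructions say nothing about typical datasets. We have also not determined the dependence on $k$. It remains open whether $\Omega(mn)$ rounds, and hence $\Omega(kmn)$ solver calls, can occur when $k$ grows with the matrix.
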